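# COOPERATION GAIN OF ASYNCHRONOUS DIFFUSION OVER LINKS WITH MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion network of $N$ agents can reduce the mean-square error of a stand-alone agent by a factor of order $N$, even when its links fail independently over time. This work determines how much memory in the failures that gain tolerates. We consider the small step-size limit with identical quadratic costs, symmetric combination weights that are static or periodically scheduled, and self-weights bounded away from zero. Each direction of each link fails according to an independent copy of one stationary $\psi$-mixing process. We prove a dichotomy. If the process is one-dependent, the gain is of order $N$ on every connected network. Otherwise, there are arbitrarily large networks of bounded degree whose gain stays below a constant. Their weights can be taken static whenever the failures are correlated at some lag of two or more. For two-state Markov links with a fixed loss rate and sufficiently weak memory or small static weights, we also find the order of the worst-case gain.

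***Index Terms*—** Diffusion adaptation, asynchronous behavior, bursty link failures, cooperation gain, adaptive networks.

## 1. INTRODUCTION

Agents that estimate a common parameter cooperate in order to average out their noise. Diffusion strategies do so through local exchanges, and with doubly stochastic weights and small step-sizes they improve on a stand-alone agent by the factor $N$ [1, 2]. Zhao and Sayed introduced an asynchronous version in which agents idle at random and a receiver adds the weight of each lost packet to its own [3]. They later compared it in detail with synchronous and centralized solutions and found it resilient [4]. For consensus iterations with uncorrelated updates that preserve the average in the mean, Frasca and Hendrickx proved an error bound of order $1/N$ that does not depend on the topology [5]; see also [6, 7].

These results assume that failures are independent over time, whereas packet losses often come in bursts. Agreement is known to survive such memory [8, 9], but agreement says nothing about how many agents contribute to the agreed value. The role of correlations across time is raised as a question at the end of [5]. The $N$-fold gain is known to fail for unbalanced weights [10] and for push-pull methods on periodic directed networks [11]. It can be protected by protocols that exchange running sums [12]. Here we keep the strategy of [3] and study it under favorable conditions: identical quadratic costs, symmetric weights, small step-sizes, and directed links that are independent, identically distributed and $\psi$-mixing.

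Theorem 1 classifies all link processes in this setting. With self-weights bounded away from zero, the gain is of order $N$ on all periodically scheduled networks if and only if the past and the future of a link are independent once one sample between them is deleted. Otherwise the gain is bounded on a chain of identical modules, however long the chain is. For example, independent interference events that erase two consecutive packets cost at most a constant factor. Events that erase three can reduce the gain to a constant, even with static weights. The chains depend on the law of the links, and we do not claim that typical networks behave in this way. Theorem 2 shows, however, that weakly correlated Markov links produce the effect on a tree with ordinary Metropolis weights, and that this tree is worst possible in order.

The mechanism is a ratchet, in which unbiased fluctuations drive transport through an asymmetric periodic medium [13]. Our variance bounds build on the idea of [5, 7] of charging the drift of the average to the dissipated disagreement. The expansion in Section 5 is a graph analogue of the perturbation series for random walks in dynamic environments [14, 15].

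*Notation*: Random quantities are in boldface. The vector $\delta_k$ is the $k$th basis vector, $\mathbb 1$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm.

## 2. ASYNCHRONOUS DIFFUSION OVER LINKS WITH MEMORY

We study the asynchronous adapt-then-combine strategy of [3], written as

$$\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}-\boldsymbol\mu_k(i)\,[\nabla J_k(\boldsymbol w_{k,i-1})+\boldsymbol v_{k,i}]\tag{1}$$

$$\boldsymbol w_{k,i}=\boldsymbol\psi_{k,i}+\sum_{l\ne k}a_{lk}(i)\,\boldsymbol\xi_{lk}(i)\,(\boldsymbol\psi_{l,i}-\boldsymbol\psi_{k,i})\tag{2}$$

with deterministic initial estimates. Here $\boldsymbol\xi_{lk}(i)$ equals one if the link from $l$ to $k$ works at time $i$, and zero otherwise.

**Assumption 1** (Identical agents). *All costs equal $\frac12(w-w^o)^{\mathsf T}H(w-w^o)$ with $H>0$. Each $\boldsymbol v_{k,i}$ has zero mean and covariance $R_v\neq0$. Each $\boldsymbol\mu_k(i)$ equals $\mu$ with probability $p>0$ and is zero otherwise. These variables are independent of each other and of the links.* ■

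**Assumption 2** (Symmetric weights). *The weights $a_{lk}(i)=a_{kl}(i)\ge0$ are deterministic and have period $P$ in $i$. The pairs that have positive weight at some time form a connected graph. The sums $d_k(i)\triangleq\sum_{l\ne k}a_{lk}(i)$ satisfy $d\triangleq\max_{k,i}d_k(i)<1$.* ■

A *network* is a family of weights satisfying Assumption 2. It is *static* if $P=1$.

**Assumption 3** (Link model). *The processes $\boldsymbol\xi_{lk}$, one for each ordered pair, are independent copies of a stationary binary process $\{\boldsymbol\xi(i)\}_{i\in\mathbb Z}$ with mean $q\in(0,1)$. The process is $\psi$-mixing [16]: for large $t$, the joint law of $\{\boldsymbol\xi(i)\}_{i\le0}$ and $\{\boldsymbol\xi(i)\}_{i\ge t}$ lies between $1-\epsilon(t)$ and $1+\epsilon(t)$ times the product of their laws, where $\epsilon(t)\to0$.* ■

This covers all finitely dependent processes and all hidden Markov models with a finite, irreducible, aperiodic state chain. We write $C(t)\triangleq\mathrm{Cov}(\boldsymbol\xi(0),\boldsymbol\xi(t))$. The process is *one-dependent* if $\{\boldsymbol\xi(i)\}_{i<0}$ is independent of $\{\boldsymbol\xi(i)\}_{i>0}$.

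For a link $e=(l,k)$, let $\bar e\triangleq(k,l)$, $b_e\triangleq\delta_l-\delta_k$ and $D_e\triangleq b_e\delta_k^{\mathsf T}$. In sums over $e$, the letter $k$ always denotes the receiver of $e$. Note that

$$D_e\mathbb 1=b_e,\qquad D_eb_e=-b_e,\qquad b_{\bar e}=-b_e\tag{3}$$

The left-stochastic combination matrix in (2) is

$$\boldsymbol A_i=I+\sum_e a_e(i)\,\boldsymbol\xi_e(i)\,D_e\tag{4}$$

Recall that $\|Az\|_1\le\vartheta(A)\|z\|_1$ when $A$ is left-stochastic and $\mathbb 1^{\mathsf T}z=0$, where $\vartheta(A)\triangleq1-\min_{k,k'}\sum_l\min\{A_{lk},A_{lk'}\}$ is Dobrushin's coefficient.

By mixing, every link works infinitely often in every phase of the schedule. The diagonals are positive, so $\boldsymbol A_1\cdots\boldsymbol A_t$ eventually has positive entries. Hence some fixed positive matrix occurs with positive probability as the product over a block of whole periods. By ergodicity it occurs on infinitely many disjoint blocks. As in [8], it follows that almost surely

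$$\boldsymbol A_{i+1}\cdots\boldsymbol A_{i+t}\xrightarrow[t\to\infty]{}\boldsymbol\pi_i\mathbb 1^{\mathsf T},\qquad\boldsymbol\pi_{i-1}=\boldsymbol A_i\boldsymbol\pi_i\tag{5}$$

The *influence vector* $\boldsymbol\pi_i$ is a positive probability vector that depends only on the links after time $i$. Define the *cooperation gain* $G\in[1,N]$ by

$$\frac1G\triangleq\frac1P\sum_{i=1}^P\mathbb E\|\boldsymbol\pi_i\|^2\tag{6}$$

The name is justified by the following formula for the mean-square deviation, which is known for memoryless links [4].

**Lemma 1.** *Under Assumptions 1–3, for a fixed network and every agent $k$, as $\mu\to0$,*

$$\limsup_{i\to\infty}\mathbb E\|w^o-\boldsymbol w_{k,i}\|^2=\frac1G\cdot\frac\mu2\,\mathrm{Tr}(H^{-1}R_v)+o(\mu)\tag{7}$$

*Proof.* In an eigenbasis of $H$ the coordinates evolve separately, so we may take scalars $H=\lambda$ and $R_v=\sigma^2$. Let $\theta\triangleq1-p\mu\lambda$. The vector of errors obeys $\widetilde{\boldsymbol w}_i=\boldsymbol A_i^{\mathsf T}(\theta\widetilde{\boldsymbol w}_{i-1}+\boldsymbol n_i)$, where

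$$\boldsymbol n_{k,i}=\boldsymbol\mu_k(i)\boldsymbol v_{k,i}-(\boldsymbol\mu_k(i)-p\mu)\lambda\widetilde{\boldsymbol w}_{k,i-1}$$

Condition on all link states. By Jensen's inequality, as in [3], the largest conditional mean-square error $s_i$ satisfies $s_i\le(1-2p\mu\lambda+p\mu^2\lambda^2)s_{i-1}+p\mu^2\sigma^2$. So $s_i=O(\mu)$ for large $i$, uniformly in the link states. The $\boldsymbol n_{k,i}$ are conditionally centered and uncorrelated, and for large $i$ their variances are $p\mu^2(\sigma^2+O(\mu))$. Up to a vanishing transient, therefore,

$$\mathbb E\,\widetilde{\boldsymbol w}_{k,i}^2=p\mu^2(\sigma^2+O(\mu))\sum_{t\ge0}\theta^{2t}\,\mathbb E\|\boldsymbol A_{i-t}\cdots\boldsymbol A_i\delta_k\|^2$$

By (5) and periodicity, the last expectation differs from $\mathbb E\|\boldsymbol\pi_{i-t-1}\|^2$ by a quantity that vanishes as $t\to\infty$, uniformly in $i$. The sum is thus $(1/G+o(1))/(2p\mu\lambda)$. ■

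A stand-alone agent has $G=1$. The synchronous network that uses the mean weights $qa_{lk}(i)$ is doubly stochastic and has $G=N$. We can now state the main result.

**Theorem 1** (Dichotomy). *Let Assumption 3 hold.*

*(a) If $\boldsymbol\xi$ is one-dependent, then every network satisfies $\mathbb E\boldsymbol\pi_i=\mathbb 1/N$ and*

$$\boxed{G\ge\frac{(1-d)^2}{16}\,N}\tag{8}$$

*(b) If $\boldsymbol\xi$ is not one-dependent, then there are a network of $n$ agents and constants $\eta>0$ and $r\in(0,1)$ with the following property. For every $K$, one can chain $K$ copies of this network, joining consecutive copies by one edge of weight $\eta$ that is used once per period, so that the $j$th copy has total mean influence at most $r^{j-1}$ and*

$$\boxed{G\le\frac{n}{(1-r)^2}\quad\text{for all }N=nK}\tag{9}$$

*(c) If $C(t)\ne0$ for some $t\ge2$, then the chains in (b) can be taken static.*

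For the standard models of burst losses, any memory at all falls under (c).

**Corollary 1.** *Let $\boldsymbol\xi$ be a stationary hidden Markov process with mean in $(0,1)$ whose state chain is finite, irreducible, aperiodic and reversible, such as a Gilbert–Elliott channel [17]. Then (8) holds on all static networks if $\boldsymbol\xi$ is independent over time. Otherwise (9) holds on a family of static chains.*

*Proof.* Let $\Pi$ be the transition operator of the state and let $q+f(s)$ be the success probability in state $s$. Reversibility gives $C(2)=\langle f,\Pi^2f\rangle=\langle\Pi f,\Pi f\rangle$ in the stationary inner product. If $C(2)=0$, then $\Pi f=0$. The success probability given the entire past is then $q$, so $\boldsymbol\xi$ is independent over time. Now apply Theorem 1(a) and (c). ■

## 3. ANALYSIS FOR ONE-DEPENDENT LINKS

Let $\mathcal F_i$ be generated by the link states at times $1,\dots,i$, with $\mathcal F_0$ trivial. For a deterministic $x_0\in\mathbb R^N$, define

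$$\boldsymbol x_i\triangleq\boldsymbol A_i^{\mathsf T}\boldsymbol x_{i-1},\qquad V_e(i)\triangleq\mathbb E\big[\boldsymbol\xi_e(i)\,(b_e^{\mathsf T}\boldsymbol x_{i-1})^2\big]\tag{10}$$

We use two tools, both here and in Section 5. First, if nonnegative vectors satisfy $\boldsymbol y_{i-1}=\boldsymbol A_i\boldsymbol y_i$ for $1\le i\le T$, then $\boldsymbol y_i^{\mathsf T}\boldsymbol x_i$ is constant in $i$ and

$$(1-d)\sum_{i=1}^T\sum_e\boldsymbol y_{k,i}\,a_e(i)\,\boldsymbol\xi_e(i)\,(b_e^{\mathsf T}\boldsymbol x_{i-1})^2\le\sum_k\boldsymbol y_{k,0}\,x_{k,0}^2\tag{11}$$

Indeed, at step $i$ the quantity $\sum_k\boldsymbol y_{k,i}\boldsymbol x_{k,i}^2$ decreases by

$$\sum_k\boldsymbol y_{k,i}\sum_{l<l'}[\boldsymbol A_i]_{lk}[\boldsymbol A_i]_{l'k}(\boldsymbol x_{l,i-1}-\boldsymbol x_{l',i-1})^2$$

Keeping the pairs that contain $k$ and using $[\boldsymbol A_i]_{kk}\ge1-d$ gives (11).

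Second, let $f$ be a function of independent bits $\boldsymbol\omega_e$. Write $\partial_ef\triangleq f^1-f^0$, where the superscript is the value assigned to bit $e$. The Efron–Stein inequality [18, Thm. 3.1] states that

$$\mathrm{Var}\,f\le\sum_e\mathrm{Var}(\boldsymbol\omega_e)\,\mathbb E(\partial_ef)^2\tag{12}$$

Now fix $T$ and set $\boldsymbol y_i\triangleq\boldsymbol A_{i+1}\cdots\boldsymbol A_T\mathbb 1$ and $\boldsymbol h_i\triangleq\mathbb E[\boldsymbol y_i|\mathcal F_i]$. The key fact is that the history of a link shifts expected influence only between its own two endpoints.

**Lemma 2.** *If $\boldsymbol\xi$ is one-dependent, then for $0\le i\le T$*

$$\boldsymbol h_i=\mathbb 1+\sum_e\boldsymbol u_e(i)\,b_e\tag{13}$$

*where $\boldsymbol u_e(i)$ is a zero-mean function of $\boldsymbol\xi_e(1),\dots,\boldsymbol\xi_e(i)$ and $\boldsymbol u_e(T)=0$. Moreover, $1-d\le\boldsymbol h_{k,i}\le2$ and, for $1\le i<T$,*

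$$\mathrm{Var}(\boldsymbol u_e(i)|\mathcal F_{i-1})\le4a_e(i+1)^2\,\mathbb E[\boldsymbol\xi_e(i+1)|\mathcal F_{i-1}]\tag{14}$$

*Proof.* Starting from $\boldsymbol u_e(T)=0$, define

$$\boldsymbol g_e(i-1)\triangleq a_e(i)\,\mathbb E[\boldsymbol\xi_e(i)(1-\boldsymbol u_e(i))|\mathcal F_{i-1}],\qquad\boldsymbol u_e(i-1)\triangleq\boldsymbol g_e(i-1)-\mathbb E\,\boldsymbol g_e(i-1)$$

Since links are independent, these depend on the history of $e$ only. By backward induction, $\boldsymbol u_e(i)=\mathbb E[\boldsymbol U_e(i)|\mathcal F_i]$ for a zero-mean function $\boldsymbol U_e(i)$ of $\boldsymbol\xi_e(i+1),\dots,\boldsymbol\xi_e(T)$: take $\boldsymbol U_e(i-1)$ to be $a_e(i)\boldsymbol\xi_e(i)(1-\boldsymbol U_e(i))$ minus its mean. One-dependence therefore gives

$$\mathbb E[\boldsymbol u_e(i)|\mathcal F_{i-1}]=0$$

Links are independent given $\mathcal F_{i-1}$, so also $\mathbb E[\boldsymbol\xi_f(i)\boldsymbol u_e(i)|\mathcal F_{i-1}]=0$ for $f\ne e$. If (13) holds at time $i$, then (3) and (4) yield

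$$\boldsymbol h_{i-1}=\mathbb E[\boldsymbol A_i\boldsymbol h_i|\mathcal F_{i-1}]=\mathbb 1+\sum_e\boldsymbol g_e(i-1)\,b_e$$

The means of $\boldsymbol g_e(i-1)$ and $\boldsymbol g_{\bar e}(i-1)$ are equal, so they cancel in this sum. This proves (13), and in particular $\mathbb E\boldsymbol y_i=\mathbb 1$.

For $i<T$ we have

$$(1-d)\,\boldsymbol y_{k,i+1}\le\boldsymbol y_{k,i}\le\boldsymbol y_{k,i+1}+\sum_{l\ne k}a_{kl}(i+1)\,\boldsymbol y_{l,i+1}$$

The vector $\boldsymbol y_{i+1}$ is independent of $\mathcal F_i$ and has mean $\mathbb 1$, which gives the bounds on $\boldsymbol h_{k,i}$.

Finally, apply (13) to the two-agent system consisting of $e$ and $\bar e$ alone, for which $\boldsymbol u_e$ and $\boldsymbol u_{\bar e}$ are unchanged. Nonnegativity of $\boldsymbol h_i$ there gives $|\boldsymbol u_e(i)-\boldsymbol u_{\bar e}(i)|\le1$. Averaging over the independent, zero-mean variable $\boldsymbol u_{\bar e}(i)$ gives $|\boldsymbol u_e(i)|\le1$. Hence $\boldsymbol g_e(i)^2\le4a_e(i+1)^2\,\mathbb E[\boldsymbol\xi_e(i+1)|\mathcal F_i]$, and (14) follows. ■

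*Proof of Theorem 1(a).* Consider the martingale $\boldsymbol z_i\triangleq\mathbb E[\boldsymbol y_0^{\mathsf T}x_0|\mathcal F_i]=\boldsymbol h_i^{\mathsf T}\boldsymbol x_i$. Given $\mathcal F_{i-1}$, it is a function of the independent bits $\boldsymbol\xi_e(i)$. Bits with zero conditional variance do not contribute to (12). For any other bit and for both $s=0$ and $s=1$, (13) gives

$$\partial_e\boldsymbol z_i=a_e(i)\,\boldsymbol h_{k,i}^{1-s}\;b_e^{\mathsf T}\boldsymbol x_{i-1}+\partial_e\boldsymbol u_e(i)\;b_e^{\mathsf T}\boldsymbol x_i^s$$

With $\boldsymbol m_e\triangleq\min_s|b_e^{\mathsf T}\boldsymbol x_i^s|$, it follows that

$$(\partial_e\boldsymbol z_i)^2\le8a_e(i)^2(b_e^{\mathsf T}\boldsymbol x_{i-1})^2+2(\partial_e\boldsymbol u_e(i))^2\,\boldsymbol m_e^2$$

Multiply by $\mathrm{Var}(\boldsymbol\xi_e(i)|\mathcal F_{i-1})$ and take expectations. This variance is at most $\mathbb E[\boldsymbol\xi_e(i)|\mathcal F_{i-1}]$, so the first term contributes at most $8a_e(i)^2V_e(i)$.

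In the second term, the variance times $(\partial_e\boldsymbol u_e(i))^2$ is the left side of (14). Given $\mathcal F_{i-1}$, the variable $\boldsymbol m_e$ is independent of link $e$, and $\boldsymbol m_e\le|b_e^{\mathsf T}\boldsymbol x_i|$. So this term contributes at most $8a_e(i+1)^2V_e(i+1)$, and nothing when $i=T$.

Sum (12) over $i$. Then take expectations in (11), using $\boldsymbol h_{k,i}\ge1-d$ and $\mathbb E\boldsymbol y_0=\mathbb 1$. We obtain

$$\mathrm{Var}(\boldsymbol y_0^{\mathsf T}x_0)\le16d\sum_{i=1}^T\sum_ea_e(i)V_e(i)\le\frac{16d}{(1-d)^2}\|x_0\|^2$$

Choose $x_0=\delta_k$ and let $T\to\infty$, so that $\boldsymbol y_0\to N\boldsymbol\pi_0$ boundedly. Then $\mathbb E\boldsymbol\pi_{k,0}=1/N$ and

$$N^2\,\mathbb E\boldsymbol\pi_{k,0}^2\le1+\frac{16d}{(1-d)^2}\le\frac{16}{(1-d)^2}$$

The same argument applies from any starting time, which proves (8). ■

## 4. ANALYSIS FOR LINKS WITH LONGER MEMORY

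When two dependent uses of a link are separated in time, the rest of the network can act in between, and it may act differently at the two ends of the link. We first detect this imbalance over a finite horizon, then make it persist in steady state, and finally compound it along a chain.

**Lemma 3** (Finite-horizon imbalance). *If $\boldsymbol\xi$ is not one-dependent, then $\mathbb E[\boldsymbol A_1\cdots\boldsymbol A_T]\mathbb 1\ne\mathbb 1$ for some network and some $T$. The network can be taken static if $C(t)\ne0$ for some $t\ge2$.*

*Proof.* The vector $\mathbb E[\boldsymbol A_1\cdots\boldsymbol A_T]\mathbb 1-\mathbb 1$ is a polynomial in the weights. It suffices to exhibit one nonzero coefficient, since the polynomial is then nonzero at some small positive weights.

We use a star with center $k$. Let $e=(l,k)$ be one of its links, and let $f,f'$ denote links into $k$ from other, distinct leaves. Put $\boldsymbol\alpha_s\triangleq\boldsymbol\xi_e(s)$, $\boldsymbol\alpha'_s\triangleq\boldsymbol\xi_{\bar e}(s)$ and

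$$\boldsymbol X_s\triangleq\boldsymbol\alpha_sD_e+\boldsymbol\alpha'_sD_{\bar e},\qquad Y_f\triangleq q(D_f+D_{\bar f})=-q\,b_fb_f^{\mathsf T}$$

An edge that occurs only once in a product may be replaced by its mean $Y_f$. Direct computation gives

$$\boldsymbol X_s\mathbb 1=(\boldsymbol\alpha_s-\boldsymbol\alpha'_s)b_e,\qquad\boldsymbol X_sb_e=-(\boldsymbol\alpha_s+\boldsymbol\alpha'_s)b_e,\qquad\boldsymbol X_sb_f=-\boldsymbol\alpha_sb_e\tag{15}$$

$$Y_f\mathbb 1=0,\qquad Y_fb_e=Y_fb_{f'}=-q\,b_f\tag{16}$$

*General case.* Write $\boldsymbol\xi_S\triangleq\prod_{s\in S}\boldsymbol\xi(s)$. These products span the functions of finitely many samples. Hence there are a time $t_0$ and nonempty finite sets $S$ before $t_0$ and $S'$ after $t_0$ with $\mathrm{Cov}(\boldsymbol\xi_S,\boldsymbol\xi_{S'})\ne0$. Choose them with $|S|+|S'|$ minimal and shift them into $\{1,\dots,T\}$.

Take two leaves and period $T$. Schedule the edge of $e$ at the times in $S\cup S'$ and the edge of $f$ at time $t_0$, with a separate weight for each time. By (15)–(16), the coefficient of the product of all these weights is $\pm q\,\mathbb E[\boldsymbol F\boldsymbol F']\,b_e$, where, with $s=\max S$ and $s'=\max S'$,

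$$\boldsymbol F=\boldsymbol\alpha_s\prod_{t\in S\setminus\{s\}}(\boldsymbol\alpha_t+\boldsymbol\alpha'_t),\qquad\boldsymbol F'=(\boldsymbol\alpha_{s'}-\boldsymbol\alpha'_{s'})\prod_{t\in S'\setminus\{s'\}}(\boldsymbol\alpha_t+\boldsymbol\alpha'_t)$$

Exchanging the two copies shows that $\mathbb E\boldsymbol F'=0$, so $\mathbb E[\boldsymbol F\boldsymbol F']=\mathrm{Cov}(\boldsymbol F,\boldsymbol F')$. Expand both factors into monomials. By minimality and independence of the copies, a pair of monomials has zero covariance unless all of its factors come from one copy. Since $\boldsymbol F$ contains $\boldsymbol\alpha_s$, that copy must be $\boldsymbol\alpha$. Thus $\mathbb E[\boldsymbol F\boldsymbol F']=\mathrm{Cov}(\boldsymbol\xi_S,\boldsymbol\xi_{S'})\ne0$.

*Static case.* Let $\ell\ge2$ be minimal with $C(\ell)\ne0$, and take $T=\ell+1$. Use $\ell$ leaves, with weight $a$ on the edge of $e$ and weights $c_1,\dots,c_{\ell-1}$ on the others. The coefficient of $a^2c_1\cdots c_{\ell-1}$ is a sum of expected products, applied to $\mathbb 1$, of two factors $\boldsymbol X_s$ and $\ell-1$ distinct factors $Y_f$.

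By (16), only products whose rightmost factor is $\boldsymbol X_T$ contribute. Let the other such factor be $\boldsymbol X_{T-t}$.

- For $t=1$, the term is proportional to $\mathbb E[(\boldsymbol\alpha_{T-1}+\boldsymbol\alpha'_{T-1})(\boldsymbol\alpha_T-\boldsymbol\alpha'_T)]=0$.
- For $2\le t\le\ell$, it is proportional to $\mathbb E[\boldsymbol\alpha_{T-t}(\boldsymbol\alpha_T-\boldsymbol\alpha'_T)]=C(t)$.

Only $t=\ell$ survives, and the coefficient equals $-(\ell-1)!\,(-q)^{\ell-1}C(\ell)\,b_e\ne0$. ■

An imbalance at a finite horizon could cancel in the long run. We prevent this by replicating the network and coupling all agents weakly, which makes the horizon effectively geometric.

**Lemma 4** (Steady-state imbalance). *If some network has $\mathbb E[\boldsymbol A_1\cdots\boldsymbol A_T]\mathbb 1\ne\mathbb 1$, then some network with the same period has nonuniform $\mathbb E\boldsymbol\pi_0$.*

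*Proof.* Let the given network have $n_0$ agents. The function

$$\phi(z)\triangleq(1-z)\sum_{t\ge0}z^t\,\mathbb E[\boldsymbol A_1\cdots\boldsymbol A_t]\mathbb 1$$

is analytic for $|z|<1$ and is not identically $\mathbb 1$. Fix $z\in(0,1)$ such that $\phi(z)\ne\mathbb 1$ and $\kappa\triangleq(1-z)/q<1-d$.

Take $R$ copies of the network, so that $N=n_0R$. Multiply their weights by $z$, and then add $\kappa/N$ to the weight of every pair of distinct agents. The result satisfies Assumption 2. Denote its combination matrices by $\boldsymbol A'_i$ and its influence vectors by $\boldsymbol\pi'_i$.

Let $\boldsymbol B_i$ be the block-diagonal combination matrix of the $R$ original copies. Since $\sum_eD_e=\mathbb 1\mathbb 1^{\mathsf T}-NI$ when $e$ ranges over all ordered pairs,

$$\boldsymbol A'_i=\widehat{\boldsymbol A}_i+\boldsymbol E_i,\qquad\widehat{\boldsymbol A}_i\triangleq z\boldsymbol B_i+\frac{1-z}N\mathbb 1\mathbb 1^{\mathsf T},\qquad\boldsymbol E_i\triangleq\frac\kappa N\sum_e(\boldsymbol\xi_e(i)-q)D_e$$

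The probability vectors

$$\widehat{\boldsymbol\pi}_i\triangleq\frac{1-z}N\sum_{t\ge0}z^t\boldsymbol B_{i+1}\cdots\boldsymbol B_{i+t}\mathbb 1$$

satisfy $\widehat{\boldsymbol\pi}_{i-1}=\widehat{\boldsymbol A}_i\widehat{\boldsymbol\pi}_i$. They have entries at most $n_0/N$ and depend only on links inside the copies. Moreover, $\|\mathbb E\widehat{\boldsymbol\pi}_0-\mathbb 1/N\|_1=\|\phi(z)-\mathbb 1\|_1/n_0$ is positive and independent of $R$. It remains to show that $\mathbb E\|\boldsymbol\pi'_0-\widehat{\boldsymbol\pi}_0\|_1\to0$ as $R\to\infty$. We use

$$\boldsymbol\pi'_{i-1}-\widehat{\boldsymbol\pi}_{i-1}=\boldsymbol A'_i(\boldsymbol\pi'_i-\widehat{\boldsymbol\pi}_i)+\boldsymbol E_i\widehat{\boldsymbol\pi}_i\tag{17}$$

Each entry of $\boldsymbol E_i\widehat{\boldsymbol\pi}_i$ is a sum of at most $2N$ terms, each of size at most $\kappa n_0/N^2$. Given the links inside the copies, all but at most $2n_0$ of these terms are independent and centered. Hence $\mathbb E\|\boldsymbol E_i\widehat{\boldsymbol\pi}_i\|_1=O(N^{-1/2})$. Also,

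$$1-\vartheta(\boldsymbol A'_i)\ge\frac\kappa N\min_{k\ne k'}\sum_{l\ne k,k'}\boldsymbol\xi_{lk}(i)\boldsymbol\xi_{lk'}(i)$$

By Hoeffding's inequality and a union bound, the right side exceeds $\kappa q^2/2$ with probability tending to one. Iterating (17) for $t$ steps gives

$$\limsup_{R\to\infty}\mathbb E\|\boldsymbol\pi'_0-\widehat{\boldsymbol\pi}_0\|_1\le2(1-\kappa q^2/2)^t$$

Since $t$ is arbitrary, the limit is zero. ■

*Proof of Theorem 1(b) and (c).* Lemmas 3 and 4 provide a network, which we call the module, and which is static in case (c). Let it have $n$ agents and period $P$. It contains agents $k^+$ and $k^-$ whose mean influences at time $0$ satisfy $\pi^+>\pi^-$.

Take $K$ copies. Join agent $k_j^-$ of copy $j$ to agent $k_{j+1}^+$ of copy $j+1$ by an edge of weight $\eta<1-d$, used at the multiples of $P$. We regard $\boldsymbol\pi_{i-1}=\boldsymbol A_i\boldsymbol\pi_i$ as a transport of mass. Let $\boldsymbol\pi_i^{(j)}$ be the part of $\boldsymbol\pi_i$ on copy $j$, and let $\boldsymbol M_j(i)$ be its total mass.

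The mass of the first $j$ copies has the same law at times $0$ and $-P$. The mean flows across the $j$th joining edge must therefore balance:

$$\Phi_j\triangleq\mathbb E\big[\boldsymbol\xi_{k_{j+1}^+k_j^-}(0)\,\boldsymbol\pi_{k_j^-,0}\big]=\mathbb E\big[\boldsymbol\xi_{k_j^-k_{j+1}^+}(0)\,\boldsymbol\pi_{k_{j+1}^+,0}\big]\tag{18}$$

In particular, $\bar M_j\triangleq\mathbb E\boldsymbol M_j(i)$ does not depend on $i$. In one step, the mean outflow from copy $j$ is at most $\eta\bar M_j$, and by (18) so is the mean inflow.

Let $T$ be a multiple of $P$, and let $\boldsymbol W_j$ be the product of the combination matrices of the isolated copy $j$ over times $1,\dots,T$. Left-stochastic matrices do not increase the $\ell_1$ norm, so

$$\mathbb E\|\boldsymbol\pi_0^{(j)}-\boldsymbol W_j\boldsymbol\pi_T^{(j)}\|_1\le2\eta T\bar M_j,\qquad\mathbb E|\boldsymbol M_j(T)-\boldsymbol M_j(2T)|\le2\eta T\bar M_j\tag{19}$$

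Let $\boldsymbol s_j^-$ be the largest entry in row $k^-$ of $\boldsymbol W_j$, and let $\boldsymbol s_j^+$ be the smallest entry in row $k^+$. Their means $s^-$ and $s^+$ do not depend on $j$, $K$ or $\eta$. By (5), they tend to $\pi^-$ and $\pi^+$ as $T\to\infty$. From (18)–(19),

$$\Phi_j\le\mathbb E\big[\boldsymbol\xi_{k_{j+1}^+k_j^-}(0)\,\boldsymbol s_j^-\,\boldsymbol M_j(2T)\big]+4\eta T\bar M_j$$

The first two factors in the expectation are independent of each other. They involve at most $n^2$ links, at times up to $T$, while the third factor involves only times after $2T$. Condition on all other links and apply Assumption 3 to each of these links. This gives the upper bound below, and the second expression in (18) gives the lower bound in the same way:

$$\big[(1-\epsilon(T))^{n^2}qs^+-4\eta T\big]\bar M_{j+1}\le\Phi_j\le\big[(1+\epsilon(T))^{n^2}qs^-+4\eta T\big]\bar M_j$$

Choose $T$ large and then $\eta$ small, so that the left bracket exceeds the right one. Then $\bar M_{j+1}\le r\bar M_j$ with $r<1$ independent of $j$ and $K$. Hence $\bar M_j\le r^{j-1}$ and $\bar M_1\ge1-r$. By the Cauchy–Schwarz inequality, $\mathbb E\|\boldsymbol\pi_i\|^2\ge\bar M_1^2/n$ for all $i$, which proves (9). ■

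## 5. STEADY-STATE PERFORMANCE OVER MARKOV LINKS

We now quantify the loss for static networks and two-state Markov links with

$$\mathbb E[\boldsymbol\xi(i+1)|\boldsymbol\xi(i)]=q+\rho\,(\boldsymbol\xi(i)-q),\qquad0\le\rho<1\tag{20}$$

The relevant parameters are $\tau\triangleq\rho/(1-\rho)$ and $\beta\triangleq\tau d$. The second is small when either the memory or the weights are small.

Our example is a tree of maximum degree four. Take a path of agents $0,1,\dots,3K$. Attach $2$, $0$ or $1$ leaves to agent $j$ according as $j\equiv0$, $1$ or $2\pmod 3$, and attach one further leaf to each end of the path. Then $N=6K+5$. Use the weights

$$a_{lk}=\frac{\eta}{\max\{|\mathcal N_l|,|\mathcal N_k|\}},\qquad0<\eta\le1\tag{21}$$

where the neighborhood $\mathcal N_k$ includes $k$. For $\eta=1$ this is the Metropolis rule. Here $d=4\eta/5$.

**Theorem 2** (Saturation level). *Let the links be independent stationary copies of the chain (20).*

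*(a) Every static network with $\beta\le1/40$ satisfies*

$$\boxed{\frac1G\le\frac3{q(1-d)}\Big[\frac1N+9(1-q)\beta^2\Big]}\tag{22}$$

*(b) There is an absolute constant $c>0$ such that, whenever $\beta\le cq$, the tree with weights (21) satisfies*

$$\boxed{\frac1G\ge\max\Big\{\frac1N,\;c\,q(1-q)\beta^2\Big\}}\tag{23}$$

Thus, for $q\ge1/2$, $d\le4/5$ and small $\beta$, the gain is always at least a constant times $\min\{N,\,[(1-q)\beta^2]^{-1}\}$, and the tree attains this order.

Write $\bar\pi\triangleq\mathbb E\boldsymbol\pi_0$ and define the effective link factors

$$\gamma_{lk}\triangleq\frac{\mathbb E[\boldsymbol\xi_{lk}(0)\boldsymbol\pi_{k,0}]}{q\,\bar\pi_k}$$

Since $\mathbb E[\boldsymbol A_0\boldsymbol\pi_0]=\bar\pi$, the mean flows balance across every set $S$ of agents:

$$\sum_{k\in S,\,l\notin S}a_{lk}\gamma_{lk}\bar\pi_k=\sum_{k\in S,\,l\notin S}a_{lk}\gamma_{kl}\bar\pi_l\tag{24}$$

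Let $\boldsymbol\omega_i$ collect all link states at time $i$, and let $h(\omega)\triangleq\mathbb E[\boldsymbol\pi_0|\boldsymbol\omega_0=\omega]$.

**Lemma 5** (Effective weights). *If $\beta\le1/40$, then $|h_k(\omega)-\bar\pi_k|\le\bar\pi_k/5$ for all $k$ and $\omega$, and*

$$\gamma_{lk}=1+(1-q)\big[-\tau a_{lk}+(1-q)\tau^2a_{lk}^2+q\tau^2a_{lk}d_k+\varepsilon_{lk}\big],\qquad|\varepsilon_{lk}|\le150\beta^3\tag{25}$$

*Proof.* Write $\boldsymbol A_i=A(\boldsymbol\omega_i)=I+L(\boldsymbol\omega_i)$, and let $\mathcal P$ be the transition operator of $\boldsymbol\omega_i$. By (5), $h=\mathcal P(Ah)$. Iterating this equation and using (5) shows that $h$ is its only solution with values in the probability vectors. By compactness, $h$ is therefore continuous in $\rho$.

For a set $B$ of links let $\chi_B\triangleq\prod_{e\in B}(\omega_e-q)$. These functions form a basis, and $\mathcal P\chi_B=\rho^{|B|}\chi_B$. Hence

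$$h=\bar\pi+\mathcal QLh\tag{26}$$

where $\mathcal Q$ annihilates constants and multiplies every other $\chi_B$ by $\rho^{|B|}/(1-\rho^{|B|})\le\tau$.

Let $|f|_*$ be the sum of the absolute coefficients of $f$ in this basis. It dominates $\max|f|$. Multiplication by $\omega_e$ at most doubles it, because $\omega_e=q+\chi_e$ and $\omega_e\chi_e=(1-q)\omega_e$. For vector-valued $f$ put $\|f\|_*\triangleq\max_k|f_k|_*/\bar\pi_k$, and set $\zeta\triangleq\|h-\bar\pi\|_*$.

Suppose that $\zeta\le1/5$. Then all $\gamma_{lk}$ lie in $[4/5,6/5]$, and (24) with $S=\{k\}$ gives $\sum_{l\ne k}a_{kl}\bar\pi_l\le\frac32d\,\bar\pi_k$. Since

$$(Lf)_k=\sum_{l\ne k}a_{kl}(\omega_{kl}f_l-\omega_{lk}f_k)$$

we obtain $\|\mathcal QLf\|_*\le5\beta\|f\|_*$. Then (26) gives $\zeta\le6\beta<1/5$. Now let the correlation increase from $0$ to $\rho$. The quantity $\zeta$ starts at zero, varies continuously, and can never equal $1/5$. So $\zeta<1/5$, which proves the first claim.

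Iterating (26) gives

$$h=\bar\pi+\mathcal QL\bar\pi+(\mathcal QL)^2\bar\pi+(\mathcal QL)^3h$$

The last term has norm at most $\frac65(5\beta)^3=150\beta^3$. The second term equals $\tau\sum_ea_e\bar\pi_k\chi_eb_e$. Since $\chi_e^2=q(1-q)+(1-2q)\chi_e$, the coefficient of $\chi_e$ in the third term is

$$\tau^2a_e\bar\pi_k\big[\bar Lb_e-(1-2q)a_eb_e\big],\qquad\bar L\triangleq\mathbb EL(\boldsymbol\omega_0)$$

The $k$th entry of the bracket is $q(a_e+d_k)+(1-2q)a_e=(1-q)a_e+qd_k$. Finally, $\mathbb E[\boldsymbol\xi_e(0)\boldsymbol\pi_{k,0}]$ equals $q\bar\pi_k$ plus $q(1-q)$ times the coefficient of $\chi_e$ in $h_k$. This is (25). ■

*Proof of Theorem 2(a).* We first bound the mean influences. Let $\nu\triangleq(1-q)\beta^2$. By (25), $|\gamma_{lk}-\gamma_{kl}|\le8.5\nu$ and $\gamma_{kl}\ge0.97$, so

$$\gamma_{lk}\ge(1-9\nu)\gamma_{kl}\tag{27}$$

Order the agents so that $\bar\pi_1\ge\dots\ge\bar\pi_N$. By connectivity, (24) with $S=\{1,\dots,j\}$ yields $\bar\pi_j-\bar\pi_{j+1}\le9\nu\bar\pi_j$. Summing over $j$ and using $\bar\pi_N\le1/N$ gives

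$$\bar\pi_1\le\frac1N+9\nu\tag{28}$$

Next we bound the fluctuations. Fix $x_0\in\{\pm1\}^N$ in (10) and put $g\triangleq Ah$. For $i\ge1$,

$$\mathbb E[\boldsymbol\pi_0^{\mathsf T}x_0|\mathcal F_i]=\boldsymbol x_{i-1}^{\mathsf T}g(\boldsymbol\omega_i)$$

Let $\boldsymbol\Delta_e(i)\triangleq\boldsymbol x_{i-1}^{\mathsf T}\partial_eg(\boldsymbol\omega_i)$, which does not involve $\boldsymbol\xi_e(i)$. For $i\ge2$ we have $\mathrm{Var}(\boldsymbol\xi_e(i)|\mathcal F_{i-1})\le1-\rho$. Applying (12) to each martingale increment gives

$$\mathrm{Var}(\boldsymbol\pi_0^{\mathsf T}x_0)\le\sum_e\Big[\mathbb E\boldsymbol\Delta_e(1)^2+(1-\rho)\sum_{i\ge2}\mathbb E\boldsymbol\Delta_e(i)^2\Big]\tag{29}$$

Now $\partial_eg=a_eh_k^0b_e+A^1\partial_eh$ and $\partial_eh=\rho\,\mathcal P\partial_eg$, where superscripts again give the value of bit $e$. Hence, on the event $\boldsymbol\xi_e(i)=1$,

$$\boldsymbol\Delta_e(i)=a_e\,h_k^0(\boldsymbol\omega_i)\,b_e^{\mathsf T}\boldsymbol x_{i-1}+\rho\,\mathbb E[\boldsymbol\Delta_e(i+1)|\mathcal F_i]$$

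Set $\Lambda_e(i)\triangleq\mathbb E[\boldsymbol\xi_e(i)\boldsymbol\Delta_e(i)^2]$. The inequality $(s+\rho t)^2\le s^2/(1-\rho)+\rho t^2$ and Lemma 5 give

$$\Lambda_e(i)\le\frac{36\,a_e^2\bar\pi_k^2}{25(1-\rho)}V_e(i)+\rho\,\mathbb E[\boldsymbol\xi_e(i)\boldsymbol\Delta_e(i+1)^2]$$

By (20), the last term equals $\Lambda_e(i+1)-q(1-\rho)\,\mathbb E\boldsymbol\Delta_e(i+1)^2$. Also $\Lambda_e(1)=q\,\mathbb E\boldsymbol\Delta_e(1)^2$. Moreover, $\Lambda_e(i)\to0$, because $\boldsymbol x_i$ is bounded and reaches consensus while the entries of $\partial_eg$ sum to zero. Summing over $i$, the inequalities telescope, and (29) becomes

$$\mathrm{Var}(\boldsymbol\pi_0^{\mathsf T}x_0)\le\frac{36\,d\,\bar\pi_1}{25\,q(1-\rho)}\sum_{i,e}\bar\pi_ka_eV_e(i)$$

By (11) with $\boldsymbol y_i=\boldsymbol\pi_i$ and Lemma 5, the last sum is at most $5/(4(1-d))$. Since $d/(1-\rho)=d+\beta\le41/40$, the variance is at most $2\bar\pi_1/(q(1-d))$.

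Averaging over all sign vectors $x_0$ turns this variance into $\mathbb E\|\boldsymbol\pi_0-\bar\pi\|^2$. Adding $\|\bar\pi\|^2\le\bar\pi_1$ and using (28) proves (22). ■

*Proof of Theorem 2(b).* We may assume that $\beta>0$ and $c\le1/40$. Every edge of a tree is a cut, so (24) gives $\bar\pi_l/\bar\pi_k=\gamma_{lk}/\gamma_{kl}$ for neighbors $l$ and $k$. By (25), along the path,

$$\log\frac{\bar\pi_{j+1}}{\bar\pi_j}=(1-q)\big[q\tau^2a_{j,j+1}(d_j-d_{j+1})+O(\beta^3)\big]$$

with an absolute implied constant. For $j\equiv0,1,2\pmod3$, the weights $a_{j,j+1}$ are $\eta/5$, $\eta/4$, $\eta/5$, and the sums $d_j$ are $16\eta/20$, $9\eta/20$, $14\eta/20$. Over three consecutive edges,

$$\sum_ja_{j,j+1}(d_j-d_{j+1})=\eta^2\Big(\frac7{100}-\frac1{16}-\frac2{100}\Big)=-\frac{\eta^2}{80}$$

Since $\beta=4\tau\eta/5$, we obtain

$$\log\frac{\bar\pi_{3t+3}}{\bar\pi_{3t}}=-(1-q)\beta^2\Big[\frac{5q}{256}+O(\beta)\Big]\le-\kappa,\qquad\kappa\triangleq\frac{q(1-q)\beta^2}{100}$$

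provided that $\beta\le cq$ with $c$ small enough.

By (27), the mean influences of neighbors differ by a factor of at most two. Degrees are bounded and every agent is within distance two of some agent $3t$. Hence $\sum_t\bar\pi_{3t}$ is bounded below by an absolute constant. By the geometric decay, the first $\lceil1/\kappa\rceil$ terms carry at least half of this sum. The Cauchy–Schwarz inequality then bounds $\|\bar\pi\|^2$ below by an absolute constant times $\kappa$. Since $1/G\ge\|\bar\pi\|^2\ge1/N$, (23) follows. ■

When the law of the links is known, the receivers can avoid the loss. Suppose that the conditional success probability $\boldsymbol q(i)$ of a link, given its past, is at least $q_0>0$; for (20) one can take $q_0=q(1-\rho)$. If each arriving packet is accepted with probability $q_0/\boldsymbol q(i)$, then the acceptance indicators are independent over time with mean $q_0$, and (8) applies. On the large networks of Theorems 1(b) and 2(b), discarding received packets in this way raises the gain from a constant to order $N$.
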